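# SILVIE: Selection in Law and the Price of Noise in Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resampling and bandit-based selection protect an evolutionary algorithm from noise by ranking its offspring with high confidence, at a logarithmic cost per offspring. We show that this cost need only be paid for the offspring that survive. We propose SILVIE, Selection In Law by Verifying Incoming Elites, which samples the survivors directly from the distribution they would have without noise. Consider an algorithm with truncation selection whose noise-free run on an integer-valued function creates $T$ offspring and keeps $K$ of them. Under any unbiased noise of variance at most $\sigma^2$, SILVIE reproduces the entire run, except with probability $\delta$, from $O((1+\sigma^2)(T+K\ln(K/\delta)))$ expected evaluations. The best general bound so far has $T\ln(T/\delta)$ in place of $T+K\ln(K/\delta)$. The result extends to real-valued fitness up to rounding. For steady-state algorithms under strong Gaussian noise, we determine the worst-case price of noise, including its constant: $(2+o(1))\sigma^2(T+K\ln K)$ evaluations suffice, and on some problems no black-box algorithm can reliably find an optimum with fewer.

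**CCS CONCEPTS:** • Theory of computation → Theory of randomized search heuristics.

**KEYWORDS:** Evolutionary Algorithm, Stochastic Fitness, Sample Complexity, Bernoulli Factory

## 1 INTRODUCTION

Most of what is known about Evolutionary Algorithms (EAs) assumes exact fitness values, while many applications provide only noisy ones. Repeated evaluation restores the noise-free behavior, and the question is how many evaluations this takes. The classical answer is that averaging $O(\sigma^2\ln T)$ samples per individual reproduces a run of length $T$ on an integer-valued function [1].

Lecarpentier, Templier, Rachelson and Wilson [21] proposed to spend samples more carefully. Their method, LUCIE, treats each generation as a best arms identification problem and lets the elites keep their samples. They bound the cost of one generation, and the number of generations on OneMax and LeadingOnes. Their approach raises the question of the least total cost of a whole sequence of selections.

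Bandit lower bounds suggest that little can be gained, since in the worst case every arm needs a number of samples logarithmic in the inverse error probability [18, 23]. However, an EA differs from a bandit problem in two ways. Its arms are random, and more of them can be drawn. It also never looks again at the offspring it discards. It is therefore enough to produce survivors with the right *distribution*, without ever ranking a given brood.

In this work, we propose SILVIE, a method built on this observation. It guesses the fitness of an offspring cheaply and verifies the guess only if the offspring would be kept. This one-sided scrutiny distorts the law of the survivors, and SILVIE removes the distortion exactly. As a result, the amortized cost of a discarded offspring depends neither on the confidence level nor on the length of the run. We also prove that the remaining cost cannot be avoided, even by an algorithm that only has to find an optimum.

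The paper is organized as follows. Section 2 reviews related work and Section 3 describes SILVIE. Section 4 states the general bound, the matching upper and lower bounds for Gaussian noise, and their consequences. Section 5 concludes. All proofs are in the Appendix.

## 2 BACKGROUND & RELATED WORK

We first fix the noise model. We then review noise handling in EAs, and the bandit and simulation techniques on which we build.

### 2.1 Stochastic objective functions

We maximize a function $f$ on an arbitrary search space, with all maps assumed measurable. Each evaluation of a point $y$ returns an independent sample with mean $f(y)$ and variance at most $\sigma^2$, where $\sigma>0$ is known. The law of the noise is otherwise unknown. It may depend on $y$ and have heavy tails. Additive posterior noise [11, 12] is a special case.

### 2.2 EAs for stochastic problems

**Resampling.** Without resampling, the (1+1) EA tolerates very little noise [12], although some other algorithms are robust on particular functions [11]. The closest general result to ours is that of Akimoto et al. [1], who reproduce any algorithm on an integer-valued function with a logarithmic overhead under Gaussian noise. Median-based estimators extend this approach to heavier tails [7, 9].

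**Adaptive sampling.** Racing [16], LUCIE [21] and confidence-based ranking [15] concentrate samples on ambiguous individuals. Fackeldey and Schütte [9] bound the cost of certifying progress in elitist loops. These methods all make decisions about a given set of offspring.

**Preserving a distribution.** Branke and Schmidt [4] let noise supply the randomness of stochastic tournament selection. Related corrections exist for Metropolis acceptance under Gaussian noise [3, 5]. Delayed acceptance [6] screens proposals cheaply while preserving a stationary law. We share the aim of preserving a distribution, but we treat truncation selection, unknown noise laws and entire trajectories.

### 2.3 Best arms identification and Bernoulli factories

Finding an $\epsilon$-optimal arm among $\lambda$ with error probability $\delta$ takes $\Omega(\lambda\epsilon^{-2}\ln(1/\delta))$ expected samples in the worst case [23]. A similar bound holds for the best $\mu$ arms [18], and streaming algorithms attain these rates [2]. When arms come from an unlimited reservoir, one can sample many arms briefly and certify only a few [13, 14, 20, 22]. These methods return *some* good arm. They do not give it a prescribed distribution, which is what is needed to transfer a noise-free analysis. Our verification test borrows the decreasing thresholds of Grossman and Moshkovitz [14], also used in [13].

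A Bernoulli factory turns flips of a coin of unknown bias $q$ into a flip whose bias is a given function of $q$ [19, 24]. Factories have been used to remove estimation error from reductions in mechanism design [8]. We use a variant of Huber's linear factory [17].

## 3 THE SILVIE ALGORITHM

We describe an EA by what it asks of selection. In each generation it issues a **request** $(Q,s,\theta_1\le\dots\le\theta_\lambda)$. Here $Q$ is an offspring distribution that can be sampled, $s(y,v)$ is a real score, and the thresholds lie in $[-\infty,+\infty]$.

The **answer** is produced as follows. Draw $\lambda$ independent offspring $y$ from $Q$ and label each with its fitness $v$. Sort them by decreasing score, breaking ties uniformly at random. The $j$-th offspring *survives* if its score is at least $\theta_j$. The answer is the ordered list of survivors with their labels.

After an empty answer, the EA repeats its request. Otherwise it issues a *new* request, which may depend arbitrarily on all past answers and on its own coins. The first request counts as new and has $\theta_1=-\infty$.

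This model covers the usual schemes with conditionally independent offspring.

- In $(\mu+\lambda)$ selection, $s(y,v)=v$, and $\theta_j$ is the label of the $j$-th worst parent for $j\le\mu$ and $+\infty$ for $j>\mu$. Parent selection, crossover and mutation are all part of $Q$.
- In $(\mu,\lambda)$ selection and the cross-entropy method, $\theta_j=-\infty$ for $j\le\mu$ and $+\infty$ for $j>\mu$.
- With $\lambda=1$, any acceptance rule can be written as a score. Auxiliary randomness can be stored in $y$.

Real values cannot be learned exactly, so we fix a precision $\epsilon>0$. A label $v\in\epsilon\mathbb Z$ is **accurate** for $y$ if $|v-f(y)|<\epsilon$. A **rounding rule** gives a distribution on the accurate labels of each $y$. It may depend on the number $t$ of offspring requested up to and including the current generation. In the **rounded run**, each offspring receives an independent label from this rule. If $f$ takes its values in $\epsilon\mathbb Z$, the rounded run is exactly the noise-free run.

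### 3.1 Algorithm outline

SILVIE answers each request using noisy evaluations. Its confidence parameter is

$$L\stackrel{\text{def}}{=}\lceil 2\ln(2C_0t^2/\delta)\rceil,\tag{1}$$

where $C_0$ is an absolute constant fixed in Appendix A.

**Guessing and verifying.** A *batch* is the mean of $\lceil2^{13}\sigma^2/\epsilon^2\rceil$ fresh evaluations of one individual. A *guess* is the multiple of $\epsilon$ closest to a batch.

The procedure Verify$(y,v)$ flips the coin "a new batch lies within $3\epsilon/4$ of $v$" in stages $j=1,\dots,J$. Stage $j$ makes $n_j=8^{j+3}$ flips and rejects if the fraction of heads is below $h_j=\frac12+2^{-j-2}$. The last stage $J$ is the first with $n_J\ge8L$. The label *passes* if no stage rejects. A *trial* on $y$ is a guess followed by its verification.

An *item* is a triple $z=(y,v,u)$, where $u\in[0,1]$ breaks ties. Its *key* is $\kappa(z)=(s(y,v),u)$, and keys are ordered lexicographically. A *proposal* is an item with $y\sim Q$, $v$ a guess for $y$, and $u$ uniform.

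**Removing the bias.** The probability that a trial passes depends on $y$, so keeping the proposals that pass would favor some individuals. The procedure Double (Lemma A.2) turns a coin of bias $q\le1/16$ into a coin of bias $2q$. The procedure Correct$(y)$ repeats two steps until it returns:

1. With probability $1/2$, return heads.
2. Apply Double to the coin "a new trial on $y$ fails". If the result is tails, return tails.

Its probability of heads is inversely proportional to the probability that a trial on $y$ passes.

**Censored draws.** For a set $A$ of items, Draw$(A)$ simulates one labeled offspring. It returns the offspring if it lies in $A$, and $\bot$ otherwise. It relies on a prior call to Test$(A)$, which makes $512L$ proposals. The test declares $A$ *rare* if at most a fraction $5/64$ of them lie in $A$, and *common* otherwise.

- If $A$ is common, Draw samples $y\sim Q$ and repeats trials until a label $v$ passes. It draws $u$ and returns $(y,v,u)$ if this item lies in $A$, and $\bot$ otherwise.
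- If $A$ is rare, Draw uses the following *experiment*. Make a proposal $(y,v,u)$, and check in order that it lies in $A$, that Verify$(y,v)$ passes, and that Correct$(y)$ gives heads. Stop at the first failed check. Draw applies Double to the coin "a new experiment succeeds". On heads it returns the item of the first successful experiment, and on tails it returns $\bot$.

**Truncation.** To find the best offspring without revealing many others, SILVIE lowers a cutoff in rounds. The procedure Pilot$(m)$ makes $m$ proposals and verifies them in decreasing order of key. It returns the key of the first that passes, or $-\infty$ if none does. We set Pilot$(1)=-\infty$ and $\theta_{\lambda+1}=+\infty$.

**Algorithm 1: one generation of SILVIE**

```
A ← {items with score ≥ θ_1};  if the request is new, run Test(A)
Call Draw(A) until it returns an item z_0, at most λ times
if no item was returned then return the empty list
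n ← λ − (number of calls);  reveal z_0;  create n hidden slots
if n ≥ 1 then
    m ← largest power of two ≤ min(n, L);  c ← +∞;  B ← ∅
    repeat
        c ← min(c, Pilot(m));  B' ← B;  B ← {z : κ(z) ≥ c};  Test(B)
        for each hidden slot do
            Call Draw(B) until the result is not in B'
            if the result is an item then reveal it in this slot
        r ← number of revealed items in B;  m ← m/2
    until c ≤ (θ_{r+1}, 0)
return the survivors, computed among the revealed items only
```

## 4 THEORETICAL ANALYSIS

Theorem 4.1 shows that SILVIE reproduces the rounded run for all time, and Theorem 4.2 bounds its total cost. Theorems 4.3 and 4.4 give matching upper and lower bounds under Gaussian noise. We then return to the settings studied in [21].

### 4.1 Correctness and Sample Complexity

**Theorem 4.1 (Correctness).** *Let $\epsilon>0$ and $0<\delta\le1/2$. For every $f$ and every noise model of Section 2.1, there is a rounding rule with the following property. For every EA, the run under SILVIE and the rounded run can be coupled so that, on an event $\mathcal G$ of probability at least $1-\delta$, they have the same requests and answers in all generations.*

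**Theorem 4.2 (Sample complexity).** *In this coupling, let $\tau\ge1$ be a stopping time of the rounded run. Let $T$ and $K$ be the numbers of offspring and of survivors in its first $\tau$ generations. The number $N$ of evaluations made by SILVIE in these generations satisfies*

$$\mathbb E[N\mathbf 1_{\mathcal G}]\le C\left(1+\frac{\sigma^2}{\epsilon^2}\right)\mathbb E\left[T+K\ln\frac K\delta\right],\tag{2}$$

*where $C$ is an absolute constant.*

An individual counts once in $K$, however long it stays in the population. SILVIE does not need to know $T$, $K$ or $\tau$. The restriction to $\mathcal G$ is needed because a run that has gone wrong may never reach its target. By Markov's inequality, the run is reproduced within $x$ times the bound (2) with probability at least $1-\delta-1/x$.

Since $K\le T$, the bound is never of larger order than the resampling bound of [1]. When $K\ln(K/\delta)=O(T)$, the logarithm disappears. Reproducing the whole run then costs the same, up to a constant factor, as estimating each offspring once with constant confidence.

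### 4.2 The Exact Price of Gaussian Noise

Now let $f$ be integer-valued and let the noise be $\mathcal N(0,\sigma^2)$. We call an EA **steady-state** if three conditions hold:

- $\lambda=1$;
- an offspring $y$ survives exactly when $f(y)\ge\theta(y)$, where $\theta(y)\in\mathbb Z\cup\{-\infty\}$ is determined by the request;
- requests depend only on past survivors and on the EA's coins.

Examples are the (1+1) EA, the $(\mu+1)$ GA and the Metropolis algorithm. For such an EA it is enough to reproduce the sequence of survivors, and a simpler variant of SILVIE does so.

**Theorem 4.3 (Upper bound).** *For every $\eta>0$ there is $C_\eta$ such that the following holds for $\sigma\ge C_\eta$ and $0<\delta\le1/2$. There is a procedure that, for every steady-state EA and integer-valued $f$, reproduces the noise-free sequence of survivors and their fitness values on an event $\mathcal G$ of probability at least $1-\delta$. Let $K\ge1$ be a stopping time of this sequence. Let $T$ and $N$ count the noise-free offspring and the noisy evaluations up to the $K$-th survivor. Then*

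$$\mathbb E[N\mathbf 1_{\mathcal G}]\le(2+\eta)\,\sigma^2\,\mathbb E\left[T+K\ln\frac K\delta\right]+C_\eta\sigma^2 .$$

The lower bound applies to every black-box algorithm. Such an algorithm may evaluate any point and need not imitate the EA.

**Theorem 4.4 (Lower bound).** *For every $\eta>0$ there is $K_0$ such that, for all $K\ge K_0$, $T\ge3K$ and $\sigma>0$, there is a class $\mathcal F$ of integer-valued functions on a finite set with the following properties.*

1. *Without noise, one fixed $(1+1)$ EA maximizes every $f\in\mathcal F$ with $K$ survivors and at most $T$ expected offspring.*
2. *Under $\mathcal N(0,\sigma^2)$ noise, any algorithm that outputs a maximizer of each $f\in\mathcal F$ with probability at least $1-\delta$ makes, on some $f\in\mathcal F$, an expected number of evaluations of at least*
$$(2(1-\delta)-\eta)\,\sigma^2\,(T+K\ln K).$$

To compare the two statements, fix a small $\delta$ and let $K\to\infty$. Abort the procedure of Theorem 4.3 after $\sigma^2(T+K\ln K)/\sqrt\delta$ evaluations. On $\mathcal F$ it then succeeds with probability $1-O(\sqrt\delta)$, at an unconditional expected cost of at most $(2+\eta+\sqrt\delta+o(1))\sigma^2(T+K\ln K)$. Hence neither term can be dropped, and the constant $2$ is exact. After scaling $f$ by $\epsilon$, the same argument shows that (2) has the optimal worst-case order for small fixed $\delta$ and $\sigma\ge\epsilon$.

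### 4.3 Elite Selection, OneMax and LeadingOnes

Costs below are meant in the sense of (2), and $S=1+\sigma^2/\epsilon^2$.

**Corollary 4.5.**

1. *The best $\mu$ of $\lambda$ independent offspring, ranked by rounded fitness, can be sampled within total variation distance $\delta$ at cost $O(S(\lambda+\mu\ln(\mu/\delta)))$.*
2. *Let $f$ take values in $[0,1]$ and let $\epsilon\le1$. For any $(\mu+\lambda)$ EA that breaks ties in favor of parents, the first $g$ generations cost*
$$O\left(S\left(\lambda g+\frac\mu\epsilon\ln\frac{\mu}{\epsilon\delta}\right)\right).$$
3. *On $n$ bits, the $(1+1)$ EA with standard bit mutation that accepts only strict improvements optimizes OneMax at cost $O((1+\sigma^2)\,n\ln(n/\delta))$, and LeadingOnes at cost $O((1+\sigma^2)(n^2+n\ln(1/\delta)))$.*

For $\mu=1$, the first statement replaces the product $\lambda\ln(1/\delta)$ of the bandit lower bound [23] by a sum. There is no contradiction, because SILVIE never produces the discarded offspring.

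The second statement concerns the setting of LUCIE. In every generation of the rounded run, all elites are $(2\epsilon,\mu)$-optimal in the sense of [21]. The long-run cost per generation is nevertheless $O(S\lambda)$, with no dependence on $\delta$.

The third statement removes a factor $\ln n$ from the resampling bounds of [1] for these runs. On LeadingOnes, even $\delta=e^{-n}$ leaves the cost at $O((1+\sigma^2)n^2)$.

## 5 CONCLUSION

We have shown that noisy selection is cheaper as a sampling problem than as an identification problem. In the worst case, the price of noise for a run with $T$ offspring and $K$ survivors is of order $\sigma^2(T+K\ln K)$. For steady-state EAs under strong Gaussian noise, its constant is $2$. Since the law of the run is preserved, noise-free results on integer-valued problems transfer without a new analysis.

The results have limits. The constant in Theorem 4.2 is large, and we report no experiments. A variance bound must be known. Unlike the bound for LUCIE, ours does not improve when fitness gaps are much larger than $\epsilon$. Accepted neutral moves count as survivors, so walks on plateaus may still pay the logarithm. Combining selection in law with gap-adaptive sampling is a natural next step.

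## APPENDIX A: PROOFS OF THEOREMS 4.1 AND 4.2

In this appendix, costs are counted in batches and all implied constants are absolute. By Chebyshev's inequality, a batch lies within $\epsilon/8$ of $f(y)$ with probability at least $127/128$.

### A.1 Two lemmas on coins

**Lemma A.1.** *Let $P$ be the probability that Verify$(y,v)$ passes.*

1. *If $|v-f(y)|\le5\epsilon/8$, then $P\ge127/128$.*
2. *If $v$ is inaccurate, then $P\le e^{-L}$.*
3. *For every $v$, the cost is always $O(L)$, and its expectation is $O(1+LP)$.*

*Proof.* Let $\beta$ be the bias of the coin. Put $\zeta_j=2^{-j-4}$, so that $h_j-\zeta_j=h_{j+1}+\zeta_j$. By Hoeffding's inequality, the frequency of heads in stage $j$ deviates from $\beta$ by at least $\zeta_j$ in a given direction with probability at most
$$e_j=\exp(-2n_j\zeta_j^2)=\exp(-2^{j+2}).$$
We have $\sum_je_j<1/128$.

In case 1, $\beta\ge127/128\ge h_j+\zeta_j$ for all $j$, and a union bound applies. In case 2, $\beta\le1/128$, so the last stage is passed with probability at most $\exp(-2n_J/16)\le e^{-L}$.

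The cost is at most $\sum_{j\le J}n_j=O(L)$. Let $j^*$ be the first $j\le J$ with $\beta>h_j-\zeta_j$, or $J$ if there is none. A stage $j<j^*$ is passed with probability at most $e_j$. The stages up to $j^*$ therefore cost at most $n_1+\sum_jn_{j+1}e_j=O(1)$ in expectation.

For $j>j^*$ we have $\beta\ge h_j+\zeta_j$. Once stage $j^*$ is passed, all the later stages are passed with probability at least $1/2$. So the later stages are reached with probability at most $2P$, and they contribute $O(LP)$. ∎

**Lemma A.2** (after Huber [17]). *There is a procedure Double that flips a coin of bias $q$ an expected $O(1)$ times and returns heads only if it has seen a head. If $q\le1/16$, it returns heads with probability exactly $2q$.*

*Proof.* Put $a_j=2\cdot8^{1-2^{-j}}\in[2,16)$ for $j\ge0$. Phase $j$ runs a walk $X$ started at $2^j$. In each step, with probability $1/(1+a_j)$, increase $X$ by one. Otherwise flip the coin, and decrease $X$ by one on heads. If $X$ reaches $0$, return heads. If it reaches $2^{j+1}$, return tails with probability $7/8$, and otherwise start phase $j+1$.

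Each step moves $X$ with probability at least $1/17$, and the moves of a phase form a $\pm1$ walk with a fixed bias. Depending on the sign of this bias, either $X^2$ or $(2^{j+1}-X)^2$ grows by at least $1$ per move in expectation. Phase $j$ thus has at most $4^{j+1}$ expected moves. It is reached with probability at most $8^{-j}$, so the expected number of flips is $O(1)$.

The case $q=0$ is clear. Let $0<q\le1/16$ and $r=a_jq\le1$. One step multiplies $r^X$ in expectation by
$$\frac{r+a_jq/r+a_j(1-q)}{1+a_j}=1 .$$
Also $(a_jq)^{2^{j+1}}=\frac18(a_{j+1}q)^{2^{j+1}}$. Hence $(a_jq)^X$, set to $0$ once tails is returned, is a bounded martingale across all phases. It starts at $2q$ and ends at the indicator of heads. ∎

### A.2 The ideal algorithm

Let $\Gamma$ be the law of a proposal. It does not depend on $L$. We say that a call to Verify *errs* if it passes an inaccurate label. A call to Test$(A)$ *errs* if it declares $A$ rare while $\Gamma(A)>7/64$, or common while $\Gamma(A)<3/64$. Given the past, each call errs with probability at most $e^{-L}$. For Verify this is Lemma A.1. For Test it is Hoeffding's inequality with deviation $1/32$.

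The **ideal algorithm** is SILVIE with the outcome of every erring call reversed. It is only a device for the analysis. Run on the same randomness, it agrees with SILVIE until the first error. Lemmas A.3 to A.5 concern the ideal algorithm. Since $Le^{-L}\le1$, Lemma A.1 remains true when $P$ is the ideal probability of passing.

Let $w_y(v)$ be the probability that a trial on $y$ guesses $v$ and passes. A guess is within $5\epsilon/8$ of $f(y)$ with probability at least $127/128$, so
$$Z_y\stackrel{\text{def}}{=}\sum_vw_y(v)\ge(127/128)^2\ge63/64 .$$
We take $\rho_y=w_y/Z_y$ as the **rounding rule**. It is supported on accurate labels, and it depends on the run only through $L$, hence only through $t$.

Let $\Pi$ be the law of an item with $y\sim Q$, $v\sim\rho_y$ and $u$ uniform. Let $W(A)$ be the probability that a proposal lies in $A$ and passes verification. Then
$$\tfrac{63}{64}\Pi\le W\le\Pi,\qquad W\le\Gamma,\qquad\text{and so}\qquad|\Gamma(A)-\Pi(A)|\le\tfrac1{64}.\tag{3}$$
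Thus a set declared rare has $\Pi(A)\le1/8$, and a set declared common has $\Pi(A)\ge1/32$. This holds for every $L$, so a verdict stays valid while a request is repeated.

**Lemma A.3.** *Draw$(A)$ has the law of an item $z\sim\Pi$ that is replaced by $\bot$ when $z\notin A$. Its expected cost is $O(1+L\,\Pi(A))$.*

*Proof.* If $A$ is common, the first label that passes has law $\rho_y$. The expected cost is $O(L)$, and $\Pi(A)\ge1/32$.

Suppose $A$ is rare. Since $1-Z_y\le1/16$, the probability $h$ that Correct$(y)$ gives heads satisfies $h=\frac12+(1-Z_y)h$. Hence $h=1/(2Z_y)$. Correct uses $O(1)$ trials in expectation, so its expected cost is $O(L)$.

It follows that, for every $A'\subseteq A$, an experiment succeeds with an item in $A'$ with probability exactly $\Pi(A')/2$. The proposal costs $1$. Verification and correction cost $O(1+LW(A))$ in expectation, by Lemma A.1.

The success probability $\Pi(A)/2$ is at most $1/16$, so Double gives heads with probability $\Pi(A)$. Double sees only which experiments succeed. Given heads, the first successful item therefore has law $\Pi(\cdot\mid A)$. The cost bound follows from (3), Lemma A.2 and Wald's identity. ∎

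For a cutoff $c$, put $p(c)=\Pi(\kappa\ge c)$. Because of the tie-breaker, $p(\kappa(z))$ is uniform on $[0,1]$ when $z\sim\Pi$.

**Lemma A.4.** *Pilot$(m)$ has expected cost $O(m+L)$. The variable $q=p(\mathrm{Pilot}(m))$ satisfies $\mathbb Eq\le2/m$ and $\mathbb P(q\le x)\le mx$ for all $x\ge0$.*

*Proof.* For $m=1$ we have $q=1$, and the claims hold. Let $m\ge2$. At most one verification passes, so Lemma A.1 bounds the expected cost by $O(m+L)$.

The output has the law of the largest key that would pass if all $m$ proposals were verified. Let $x<1$. By (3), each proposal independently passes and has $p(\kappa(z))\le x$ with a probability in $[x/2,x]$. Hence
$$(1-x)^m\le\mathbb P(q>x)\le e^{-mx/2},$$
which gives both claims. ∎

### A.3 One generation

**Lemma A.5.** *Given the past, the answer of the ideal algorithm has exactly the law of the answer in the rounded run. If $k$ is its length, the expected cost is $O(\lambda+L\,\mathbb Ek)$, plus $512L$ if the request is new.*

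*Proof.* **Law of the answer.** By Lemma A.3, the calls to Draw$(A)$ scan independent items of law $\Pi$ until one has score at least $\theta_1$. The skipped items cannot survive, and they rank below every item that can. They may therefore be ignored.

Condition on $z_0$ and $n$. If $n=0$ there is nothing more to do, so let $n\ge1$. Number the rounds $i=0,1,\dots$ and let $m_i=m_02^{-i}$. Imagine that all pilots are drawn in advance. Write $c_i$ and $B_i$ for the cutoff and the set of round $i$, and $q_i$ for the value of $p$ at its pilot. Put
$$p_i=\Pi(B_i)=\max_{l\le i}q_l,\qquad B_{-1}=\emptyset,\qquad p_{-1}=0.$$

In round $i$, a hidden slot receives a sample of $\Pi$ conditioned to lie outside $B_{i-1}$, and this sample is shown only if it lies in $B_i$. The revealed items thus have the same law as in the following process. Draw independent $z_1,\dots,z_n\sim\Pi$, independently of the pilots, and reveal $z_j$ in the first round with $z_j\in B_i$. We use this description from now on.

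The loop ends at the latest when $m_i=1$. At its end, the $r$ items in $B_i$ are the best $r$ of $z_0,\dots,z_n$. Every other item has rank at least $r+1$ and key below $c_i\le(\theta_{r+1},0)$, so it does not survive. The answer therefore has the correct law.

**Cost of the scan.** Let $D\le\lambda$ be the number of calls to Draw$(A)$. The scan finds an item exactly when $k\ge1$, so $\Pi(A)\,\mathbb ED=\mathbb P(k\ge1)$. By Lemma A.3 and Wald's identity, the scan costs $O(\lambda+L\,\mathbb Ek)$ in expectation.

**Cost of the rounds.** Keep conditioning on $z_0$ and $n$. For $1\le j\le n$, let $\omega_j$ be the conditional probability that $z_j$ survives, given the other items. It is independent of $z_j$ and of the pilots, and $\sum_j\mathbb E\omega_j\le\mathbb Ek$. Define the event
$$E_{ij}=\{p_{i-1}\le\omega_j\}.$$

We claim that if round $i$ is executed, then $E_{ij}$ holds for every $j$. This is trivial for $i=0$. For $i\ge1$, the previous round ended with $r$ items in $B_{i-1}$ and $c_{i-1}>(\theta_{r+1},0)$. Replace $z_j$ by any item of $B_{i-1}$. That item has rank at most $r+1$ and score at least $\theta_{r+1}$, so it survives. Hence $\omega_j\ge p_{i-1}$.

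By Wald's identity, a slot that is hidden at the start of round $i$ has conditional expected cost $O((1+Lp_i)/(1-p_{i-1}))$ in that round. Slot $j$ incurs this cost only if $E_{ij}$ holds and $z_j\notin B_{i-1}$. Given the pilots and the other items, the latter event has probability $1-p_{i-1}$. The expected cost of slot $j$ in round $i$ is thus
$$O\big(\mathbb E[(1+Lp_i)\mathbf 1_{E_{ij}}]\big).$$

Fix $\omega_j$. Conditioning on $p_{i-1}\le\omega_j$ cannot increase the mean of $p_{i-1}$, and it does not affect $q_i$. By Lemma A.4,
$$\mathbb E[p_i\mid E_{ij},\omega_j]\le\sum_{l\le i}\frac2{m_l}\le\frac4{m_i}.$$
Since $m_i\le L$, the expected cost of the slot is $O(L\,\mathbb P(E_{ij})/m_i)$.

The pilot and the test of an executed round cost $O(L)$ in expectation. Since $m_i\le n$, the claim gives
$$L\,\mathbb P(\text{round }i\text{ is executed})\le\sum_j\frac{L\,\mathbb P(E_{ij})}{m_i}.$$
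So all the rounds together cost $O\big(L\sum_{j}\sum_i\mathbb P(E_{ij})/m_i\big)$ in expectation.

For $i\ge2$, the event $E_{ij}$ requires $q_{i-1}\le\omega_j$ and $q_{i-2}\le\omega_j$. Lemma A.4 gives $\mathbb P(E_{ij}\mid\omega_j)\le8m_i^2\omega_j^2$. Splitting the sum at $m=1/\omega_j$, we obtain
$$\sum_i\frac{\mathbb P(E_{ij}\mid\omega_j)}{m_i}\le\frac3{m_0}+\sum_{m\in\{1,2,4,\dots\}}\min\left\{\frac1m,\,8m\omega_j^2\right\}\le\frac3{m_0}+18\omega_j .$$

The rounds therefore cost $O(Ln/m_0+L\,\mathbb Ek)$. Finally, $Ln/m_0\le2\max\{n,L\}$, and $k\ge1$ whenever rounds are executed. The cost is thus $O(\lambda+L\,\mathbb Ek)$, and we can remove the conditioning. ∎

### A.4 The whole run

*Proof of Theorem 4.1.* By Lemma A.5, the ideal algorithm produces the rounded run exactly. Couple it with SILVIE through common randomness, and let $\mathcal G$ be the event that no call ever errs.

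Write $\lambda_g,t_g,L_g,k_g$ for the values in generation $g$. Each call to Verify or Test uses at least one batch, and $k_g\le\lambda_g$. By Lemma A.5, there is an absolute constant $C_0\ge1$ such that generation $g$ makes at most $C_0\lambda_gL_g$ such calls in conditional expectation. This is the constant in (1). Since $L\le e^{L/2}$, the conditional probability of an error in generation $g$ is at most
$$C_0\lambda_gL_ge^{-L_g}\le\frac{\delta\lambda_g}{2t_g^2}.$$
On every run, $\sum_g\lambda_g/t_g^2\le\sum_{t\ge1}t^{-2}<2$. Hence $\mathbb P(\mathcal G)\ge1-\delta$. ∎

*Proof of Theorem 4.2.* We may assume $\mathbb ET<\infty$. On $\mathcal G$, SILVIE and the ideal algorithm have the same cost. The event $\{g\le\tau\}$ is determined before generation $g$, so we can sum the bound of Lemma A.5 over $g\le\tau$.

At most $1+K\le2K$ of these requests are new, and $L_g\le L_\tau=O(\ln(T/\delta))$. The expected number of batches is therefore $O(\mathbb E[T+K\ln(T/\delta)])$. Since $K\ln(T/K)\le T$, we have
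$$K\ln(T/\delta)\le T+K\ln(K/\delta).$$
Multiplying by the batch size gives (2). ∎

*Proof of Corollary 4.5.* Statement 1 is a single request with $T=\lambda$ and $K=\mu$.

For statement 2, let $\theta_j$ be the label of the $j$-th worst parent plus $\epsilon$, for $j\le\mu$. Labels lie in $[0,\epsilon\lceil1/\epsilon\rceil]$. After initialization, each survivor raises the sum of the labels in the population by at least $\epsilon$. Hence $K\le\mu(1+\lceil1/\epsilon\rceil)$, while $T\le\mu+\lambda g$.

For statement 3, take $\epsilon=1$, so that $K\le n+1$. On OneMax, a parent with $d$ zeros is improved with probability at least $d/(en)$. On LeadingOnes, this probability is at least $1/(en)$. Thus $\mathbb ET$ is $O(n\ln n)$ and $O(n^2)$, respectively. ∎

## APPENDIX B: PROOF OF THEOREM 4.3

Fix $0<\gamma\le1/10$ and assume $\sigma\ge4/\gamma^2$. Constants $C_\gamma$ depend only on $\gamma$ and may change from line to line. Costs are now counted in evaluations.

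**Gaussian walks.** For fresh samples $X_1,X_2,\dots$ of $y$ and an integer $v$, put
$$R^v_n=\sigma^{-2}\sum_{i\le n}\left(X_i-v+\tfrac12\right).$$
The steps have variance $\sigma^{-2}$. Their mean is at least $1/(2\sigma^2)$ if $f(y)\ge v$, and at most $-1/(2\sigma^2)$ otherwise. We use two standard facts, for $x>0$.

**(a)** The walk ever reaches distance $x$ on the side opposite to its drift with probability at most $e^{-x}$. Indeed, $e^{-R_n^v}$ is a supermartingale when the drift is positive, and the other case is symmetric.

**(b)** The walk reaches distance $x$ on the side of its drift in expected time at most $2\sigma^2x+4\sigma$. By coupling, it suffices to treat steps $Y$ of mean $1/(2\sigma^2)$. By log-concavity, the mean overshoot is at most $\mathbb E[Y\mid Y\ge0]\le2/\sigma$. Wald's identity gives the bound.

**The procedure.** Candidates are drawn from the current request until one is accepted, and that candidate is the next survivor. For the $t$-th candidate $y$ of the whole run, put
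$$L_t=(1+\gamma)\ln t+\ln(1/\delta)+4/\gamma^3,\qquad n_t=\lceil2(1+\gamma)\sigma^2L_t\rceil .$$
Write $\theta=\theta(y)$. Each step below uses fresh samples, and the constant $b=b(\gamma)$ is chosen later. The first step is a sequential probability ratio test of the kind used in quickest search [20, 22].

1. *Screen.* Run $R^\theta$ until it leaves $(-\gamma,b)$, and discard $y$ if it exits below. The probability of continuing is a known function $a(\Delta)$ of $\Delta=f(y)-\theta$. It is nondecreasing by coupling, and $a(0)\ge1-e^{-\gamma}$ by (a). If $\theta=-\infty$, skip this step and put $a(\infty)=1$.
2. *Guess.* Let $v$ be the integer closest to the mean of $\lceil4\sigma^2/\gamma\rceil$ samples. Discard $y$ if $v<\theta$. Otherwise continue with probability $a(0)/a(v-\theta)$, and discard $y$ with the remaining probability.
3. *Verify.* Take up to $n_t$ samples and follow both $R^v$ and $-R^{v+1}$. Discard $y$ as soon as either is at most $\ln\gamma$. Accept $(y,v)$ if both are at least $L_t$ after $n_t$ samples, and discard $y$ otherwise.

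**Correctness.** If $v\ne f(y)$, one of the two walks in step 3 has negative drift. By (a), the label is accepted with probability at most $e^{-L_t}$. By (b), the step costs at most $C_\gamma\sigma^2$ in expectation.

Since $\sum_te^{-L_t}\le\delta$, the event $\mathcal G$ that no wrong label is ever accepted has probability at least $1-\delta$. As before, we analyze the ideal procedure, which never accepts a wrong label.

If $v=f(y)$, step 3 stops early with probability at most $2\gamma$. After $n_t$ samples the two walks equal $n_t/(2\sigma^2)\pm M$, where $M$ is centered with variance $n_t/\sigma^2\le4L_t$. By Chebyshev's inequality, $|M|>\gamma L_t$ has probability at most $\gamma$. So the right label passes with some probability $h_t\ge1-3\gamma$. The guess is right with some probability $g\ge1-\gamma$. By translation invariance, neither $h_t$ nor $g$ depends on $y$.

Call $y$ *good* if $f(y)\ge\theta(y)$, and *bad* otherwise. A bad candidate is never accepted. A good one is accepted with probability
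$$a(\Delta)\,g\,\frac{a(0)}{a(\Delta)}\,h_t=a(0)\,g\,h_t\ge c\stackrel{\text{def}}{=}\gamma(1-5\gamma),$$
which does not depend on $y$. The accepted candidate therefore has law $Q$ conditioned on being good, exactly as without noise.

**Cost.** We may assume $\mathbb ET<\infty$. Let $D$ be the number of candidates up to the $K$-th survivor. A request with success probability $p$ takes $1/p$ expected offspring without noise, and at most $1/(cp)$ expected candidates here. Thus $\mathbb ED\le\mathbb ET/c$. Likewise, the expected number of good candidates is at most $\mathbb EK/c$.

For a bad candidate, the screen costs at most $2\gamma\sigma^2+4\sigma$ in expectation and is passed with probability at most $e^{-b}$. The later steps cost at most $C_\gamma\sigma^2$, with a constant that does not depend on $b$. Choose $b$ so that $C_\gamma e^{-b}\le\gamma^2$. A bad candidate then costs at most $2\gamma(1+\gamma)\sigma^2$ in expectation.

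A good candidate costs at most $C_\gamma\sigma^2$ in expectation, apart from the verification of a right label. Such a verification costs at most $n_t$ and leads to acceptance with probability at least $1-3\gamma$. Since $n_t$ is nondecreasing, these verifications cost at most $\mathbb E[Kn_D]/(1-3\gamma)$ in total. Altogether,
$$\mathbb E[N\mathbf 1_{\mathcal G}]\le(2+O(\gamma))\,\sigma^2\,\mathbb E[T+K\ln(D/\delta)]+C_\gamma\sigma^2\,\mathbb EK .$$

The inequality $\ln x\le\gamma^2x+\ln\gamma^{-2}$ gives
$$K\ln D\le K\ln K+\gamma^2D+K\ln\gamma^{-2},$$
and $\gamma^2\,\mathbb ED\le2\gamma\,\mathbb ET$. Finally, $C_\gamma K\le\gamma K\ln K+C'_\gamma$ for all $K\ge1$. Taking $\gamma$ small in terms of $\eta$ completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 4.4

The construction combines the cost of searching for a rare good arm [22] with the cost of getting many noisy decisions all right [10]. We must show that these costs add up, and that evaluating complete solutions gives no shortcut.

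Put
$$k=K-2,\qquad d=\frac{T-2}{k}-1\ge2,\qquad H=k(d+\ln k).$$
Fix $0<\gamma<1/2$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $d$, $\sigma$, $\delta$ and the algorithm. Note that $H=(1-o(1))(T+K\ln K)$.

**The class.** Let $\Sigma$ be a finite alphabet. An *arm* is a pair $(i,a)\in\{1,\dots,k\}\times\Sigma$, and each arm is either good or bad. The search space consists of the words of length at most $k$ and the *complete words* $a_1\cdots a_k\#$. A complete word is *perfect* if all its arms $(i,a_i)$ are good. The empty word has fitness $0$, and
$$f(a_1\cdots a_i)=i-1+\mathbf 1[(i,a_i)\text{ is good}],\qquad f(a_1\cdots a_k\#)=k+\mathbf 1[\text{the word is perfect}].$$

Let $\mathcal F$ contain the functions for which at least a fraction $1/(d+1)$ of the arms at each position are good. Their maximizers are the perfect words.

The EA starts from the empty word and accepts only strict improvements. Its mutation appends a uniform letter, or $\#$ at length $k$. It reaches a perfect word with $k+2=K$ survivors and at most $2+k(d+1)=T$ expected offspring. This proves statement 1.

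**A prior.** Make each arm good independently with probability $1/d$. Take $\Sigma$ so large that $f\in\mathcal F$ with probability at least $1-1/k$.

Consider an algorithm as in statement 2, with worst-case expected cost $\bar N$ on $\mathcal F$. We may assume $\bar N\le2\sigma^2H$. Abort it when it is about to exceed $M=\sigma^2H/\gamma$ evaluations. Let $N$ be the resulting number of evaluations and $\mathbb P_1$ the law under the prior. By Markov's inequality,
$$\mathbb P_1(\text{the output is perfect})\ge1-\delta-2\gamma-o(1),\qquad\mathbb E_1N\le\bar N+o(M).\tag{4}$$

Let $\mathbb P_0$ be the law with the same prior when every complete word has fitness $k$.

**Complete words do not help.** An evaluation of $a_1\cdots a_i$ is a sample of the arm $(i,a_i)$. For each arm, let $\Lambda$ be the log-likelihood ratio of its samples, good against bad. Under $\mathbb P_0$, the arms are independent given the observations, and each has odds $e^\Lambda/(d-1)$ of being good.

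Call an arm *certified* once its $\Lambda$ has reached $b=(1-\gamma)\ln k$. An uncertified arm has odds at most $2k^{1-\gamma}/d$. So under $\mathbb P_0$, a complete word with more than $\gamma k$ uncertified arms is perfect with conditional probability at most
$$\xi=\left(1+\frac d{2k^{1-\gamma}}\right)^{-\gamma k}.$$
Since $d\ge2$ and $H\le k^2d$, for large $k$ we have
$$\xi H\le2k^3\left(1+k^{\gamma-1}\right)^{1-\gamma k}=o(1).$$

Let $\tau$ be the first time at which at least $(1-\gamma)k$ good arms are certified, and put $\nu=\min\{\tau,N\}$. Before time $\tau$, every perfect word has more than $\gamma k$ uncertified arms. Under $\mathbb P_0$, the first $\nu$ evaluations therefore include at most $M\xi$ evaluations of perfect words in expectation. For the same reason,
$$\mathbb P_0(\text{the output is perfect and }\tau>N)\le\xi.$$

The two models differ only at perfect words, where each evaluation contributes $1/(2\sigma^2)$ to the Kullback–Leibler divergence. Consider the joint law of the states of the arms, the algorithm's coins and the first $\nu$ evaluations. By the chain rule, the divergence of this law under $\mathbb P_0$ from this law under $\mathbb P_1$ is at most $M\xi/(2\sigma^2)=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$. With (4), this gives
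$$\mathbb P_0(\tau\le N)\ge1-\delta-2\gamma-o(1),\qquad\mathbb E_0\nu\le\bar N+o(M).\tag{5}$$

**The cost of certification.** Work under $\mathbb P_0$. Fix one arm and condition on the states of all the others. Stop at time $\nu$ or when this arm is certified, whichever comes first. The arm does not count towards $\tau$ before it is certified, so this stopping rule does not depend on its state.

Let $n$ be the number of its samples at that time. Let $\alpha$ and $\beta$ be the probabilities that it is then certified, when it is good and when it is bad. A change of measure gives $\beta\le e^{-b}\alpha$.

The binary divergence satisfies $\mathrm{kl}(x,y)\ge x\ln(x/y)-x+y$, and the function $r\ln r-r+1$ decreases on $[0,1]$. The chain rule and data processing therefore give
$$\mathbb E_0[n\mid\text{good}]\ge2\sigma^2\,\mathrm{kl}(\alpha,\beta)\ge2\sigma^2\alpha\,(b-1),$$
$$\mathbb E_0[n\mid\text{bad}]\ge2\sigma^2\,\mathrm{kl}(\beta,\alpha)\ge2\sigma^2\alpha\left(1-(b+1)e^{-b}\right).$$
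Averaging over the state of the arm,
$$\mathbb E_0n\ge2\sigma^2\,\frac\alpha d\left[b-1+(d-1)\left(1-(b+1)e^{-b}\right)\right]\ge2\sigma^2\,\frac\alpha d\,(1-\gamma-o(1))(d+\ln k).$$

Here $\alpha/d$ is the probability that the arm is good and certified by time $\nu$. Remove the conditioning and sum over all arms. On the event $\{\tau\le N\}$, at least $(1-\gamma)k$ arms are good and certified, so
$$\mathbb E_0\nu\ge2\sigma^2(1-\gamma-o(1))(1-\gamma)\,H\;\mathbb P_0(\tau\le N).$$

Together with (5), this yields
$$\bar N\ge\big(2(1-\delta)-O(\gamma)-o(1)\big)\,\sigma^2H.$$
Choosing $\gamma$ small and then $K_0$ large proves statement 2. ∎
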